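# Minimax real-time estimates under mixed uncertainty and the optimal stochastic differentiator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies real-time (causal) estimation for scalar, strictly proper, time-invariant linear differential equations with zero initial state. The input is deterministic and has bounded energy. The noise has zero mean and bounded mean energy, and is otherwise unknown. We prove that no nonlinear causal estimate has a smaller worst-case error than the best time-invariant filter, which solves a two-disc problem in $H^\infty$. We then find a polynomial first integral of that problem. Unless an explicit pointwise bound is attained, the optimal filter for an equation of order $n$ switches between the two constraints at no more than $n-1$ positive frequencies, and is given by a quadrature containing finitely many constants. This applies to differentiators of all orders. For the first derivative of a signal with $\|\varphi''\|_{L^2}\le1$, observed in noise of mean energy at most $\gamma^2$, all the constants are determined. The squared minimax error is $\gamma/(m-1)\approx1.39\gamma$, where $m$ is the unique root of an explicit scalar equation.

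## 1. Introduction

In this paper we study a real-time version of the minimax estimation problem with mixed uncertainty considered by Zhuk and Nakonechnii [1]. There, the state $\varphi$ solves a linear equation with an uncertain deterministic input, and the observations contain zero-mean random noise with an uncertain correlation operator. A vector $V\varphi$ is estimated by an affine function of the complete record. For inputs in an ellipsoid, [1] gives the exact error for scalar $V\varphi$ and a lower bound in general. It closes by proposing the design of *stochastic differentiators*, motivated by sliding mode control.

A differentiator in a feedback loop has to estimate a whole trajectory, and can use only past observations. This leads to the following problem. Given polynomials $N,C,V$ in $D=d/dt$, the equation $N(D)\varphi=f$ and the observations $y=C(D)\varphi+\eta$, find a causal map $\mathcal M$, linear or not, which minimises
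$$\sup\Big\{E\int_0^\infty|V(D)\varphi-\mathcal M(y)|^2dt:\ \|f\|\le1,\ E\eta=0,\ E\|\eta\|^2\le\gamma^2\Big\}.$$

Optimal differentiation has been studied under several other assumptions. Non-causal solutions in $L^2$ are known for deterministic noise [2, 3]. They are also known for random errors with bounded variance in each spectral component [4, 5]. Causal differentiators for uniformly bounded deterministic noise are studied in [6], and optimal ones of every order were recently constructed in [7].

For a time-invariant filter, our problem involves two *separate* $H^\infty$ norms, one for the input and one for the noise. Standard $H^\infty$ filtering [8] uses a single joint norm and is solved by a Riccati equation. Separate bounds give the *two-disc problem* of robust control [9, 10]. Duality and flatness conditions are available for such problems [10, 11, 12], and robust Wiener filtering gives implicit equations for least favourable spectra [13, 14]. If the two constraints are imposed on *prescribed* complementary sets of frequencies, the problem reduces to Nehari's problem [15]. We know of no earlier bound on the number of frequency bands in the two-disc problem, nor of an analytic expression for its solution.

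Our contributions, for the scalar strictly proper models of Section 3, are as follows.

- A time-invariant linear filter is minimax among all causal estimates (Theorem 4.1).
- Unless a pointwise bound is attained, the two-disc problem has a unique solution with at most $\deg N-1$ switching frequencies (Theorem 4.2). Its value is then a maximum of Hankel norms over these frequencies (Corollary 4.4), and the filter is given by a quadrature (Theorem 4.5).
- The pointwise bound is never attained for differentiators, and their minimax filters are never rational (Corollary 5.1). For $N=s^2$, $C=1$, $V=s$, both the filter and its error are found explicitly (Theorem 5.2).

The main new ingredient is identity (4.6). It is a two-disc counterpart of the classical fact that, for one disc and rational data, the product of the primal and dual extremals is rational [16]. The proof of Theorem 4.1 adapts two known ideas: spreading a prior over many independent components [17], and averaging over time shifts [18]. The passage to a scalar problem involving a square root in Theorem 4.5 is modelled on the Daniele–Khrapkov factorisation [19].

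Section 2 recalls the required facts about Hardy spaces, and Section 3 states the problem. The general results are proved in Section 4 and applied to differentiators in Section 5. Section 6 concludes.

**Notation.** $\|\cdot\|$ denotes an $L^2$ norm, an operator norm or the total variation of a measure. $H^p$ are the Hardy spaces of $\mathbb C_+=\{\operatorname{Re}s>0\}$. Boundary values are taken on the *axis* $s=i\omega$ and integrated with respect to $d\omega$. The algebra $\mathcal A\subset H^\infty$ consists of the functions continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. A function $P$ is *real* if $P(\bar s)=\overline{P(s)}$. We write $\tilde P(s)=P(-s)$, so that $\tilde P=\bar P$ on the axis for real $P$.

## 2. Causal operators and Hardy spaces

A map between spaces of functions of time is *causal* if, for every $T$, inputs which agree before $T$ give outputs which agree before $T$. We use the following classical facts; see [20] for (H1) and [21] for the rest.

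**(H1)** The bounded causal linear operators on real $L^2(\mathbb R)$ which commute with shifts are the multipliers $U(D)$ with real $U\in H^\infty$. Moreover, $\|U(D)\|=\|U\|_\infty$. By causality, $U(D)$ also acts on $L^2_{loc}[0,\infty)$.

**(H2)** A finite complex measure on $\mathbb R\cup\{\infty\}$ which annihilates $\mathcal A$ equals $h\,d\omega$ with $h\in H^1$ (F. and M. Riesz). Every $h\in H^1$ annihilates $H^\infty$ and satisfies $|h(s)|\le\mathrm{const}/\operatorname{Re}s$. We have $h\in H^1$ if and only if $(1+s)^2h$ belongs to the Hardy space $H^1$ of the disc in the variable $z=(1-s)/(1+s)$.

**(H3)** If $h_1,h_2\in(1+s)^MH^1$ for some $M$, and $h_1=\bar h_2$ a.e. on an open interval of the axis, then both functions continue analytically across that interval.

**(H4)** For $\phi\in L^\infty$, the distance from $\phi$ to $H^\infty$ equals the norm of the Hankel operator $\Gamma_\phi:H^2\to(H^2)^\perp$, $h\mapsto P_{(H^2)^\perp}(\phi h)$ (Nehari). The quotient of an $H^1$ function by an outer function lies in $H^1$ if its boundary values are integrable (Smirnov).

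**Lemma 2.1.** *Let $h$ be holomorphic in a punctured neighbourhood of a point $s_0$ of a line $l$, and let $|h(s)|\le\mathrm{const}\cdot\operatorname{dist}(s,l)^{-M}$. Then $h=O(|s-s_0|^{-M})$. Likewise, if $h$ is holomorphic for large $|s|$ and $|h(s)|\le\mathrm{const}\cdot|s|^{M'}\operatorname{dist}(s,l)^{-M}$, then $h=O(|s|^{M'})$. Here $M,M'\ge0$.*

*Proof.* The mean of $-\log\operatorname{dist}(\cdot,l)$ over any disc of radius $r$ is at most $\log(1/r)+\mathrm{const}$. Apply the sub-mean-value inequality for $\log|h|$ on the disc centred at $s$ with radius $|s-s_0|/2$, or $|s|/2$ in the second case. ∎

## 3. Problem statement

Assume that for $t\ge0$ we observe
$$y(t)=C(D)\varphi(t)+\eta(t),$$
where

- $\varphi$ solves $N(D)\varphi=f$ with $\varphi(0)=\dots=\varphi^{(n-1)}(0)=0$, and $f$ belongs to the unit ball $G$ of real $L^2(0,\infty)$;
- $\eta$ belongs to the class $G_1$ of random elements of $L^2(0,\infty)$ with $E\eta=0$ and $E\|\eta\|^2\le\gamma^2$, for a given $\gamma>0$;
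- $N,C,V$ are nonzero real polynomials, $N$ and $C$ are coprime, and $\deg C,\deg V<n:=\deg N$.

Thus the correlation operator of the noise is restricted only by its trace, as in [1]. Write $\mathsf Kf=C(D)\varphi$ and $\mathsf Af=V(D)\varphi$. These are Volterra convolution operators, bounded on every $L^2(0,T)$.

**Definition 3.1.** A *real-time estimate* is a causal Borel map $\mathcal M$ of $L^2_{loc}[0,\infty)$ into itself. Its worst-case error $\sigma(\mathcal M)$ is defined by
$$\sigma^2(\mathcal M)=\sup_{f\in G,\ \eta\in G_1}E\|\mathsf Af-\mathcal M(\mathsf Kf+\eta)\|^2 .$$
The number $\hat\sigma=\inf_{\mathcal M}\sigma(\mathcal M)$ is the *minimax error*, and an estimate attaining it is *minimax*.

Our aim is to find $\hat\sigma$ and a minimax estimate. Let $\mathcal S$ be the set of pairs $(U,W)\in H^\infty\times H^\infty$ such that
$$CU+NW=V. \tag{3.1}$$
Let $N_1,C_1,V_1$ denote $N,C,V$ divided by $(1+s)^n$. By coprimality, $(1+s)^{2n-1}$ is a combination of $C$ and $N$ with polynomial coefficients of degree less than $n$. Hence $C_1X_1+N_1X_2=1$ for some real rational $X_1,X_2\in\mathcal A$. Put $U_0=V_1X_1$ and $W_0=V_1X_2$. Then $\mathcal S$ consists of the pairs
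$$U=U_0+N_1Q,\qquad W=W_0-C_1Q,\qquad Q\in H^\infty. \tag{3.2}$$
Indeed, given a pair in $\mathcal S$, take $Q=X_2(U-U_0)-X_1(W-W_0)$.

## 4. Main results

We first reduce the problem to time-invariant filters. We then describe the optimal filter on the axis, and finally obtain an analytic expression for it.

### 4.1. Existence of a linear minimax estimate

**Theorem 4.1.** *We have*
$$\hat\sigma^2=\min_{(U,W)\in\mathcal S}\big(\|W\|_\infty^2+\gamma^2\|U\|_\infty^2\big). \tag{4.1}$$
*The minimum is attained at a real pair, and for any real minimiser the estimate $U(D)y$ is minimax.*

*Proof.* The minimum exists by Montel's theorem. Averaging a pair with $(\overline{U(\bar s)},\overline{W(\bar s)})$ makes it real without increasing the norms. For a real pair, (3.1) and the Laplace transform give
$$\mathsf Af-U(D)y=W(D)f-U(D)\eta .$$
Since $E\eta=0$, the squared worst-case error is at most $\|W\|_\infty^2+\gamma^2\|U\|_\infty^2$.

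For the converse, let $\mathcal M$ be a real-time estimate with $\rho:=\sigma^2(\mathcal M)<\infty$. Fix $T>0$, and let $\mathcal C_T$ be the space of bounded causal linear operators on $L^2(0,T)$.

*Step 1.* Let $f_i,e_i\in L^2(0,T)$, $i=1,\dots,d$, satisfy $\sum\|f_i\|^2\le1$ and $\sum\|e_i\|^2\le\gamma^2$. We claim that
$$\inf_{L\in\mathcal C_T}\Big(\sum_i\|(\mathsf A-L\mathsf K)f_i\|^2+\sum_i\|Le_i\|^2\Big)\le\rho. \tag{4.2}$$
By homogeneity we may assume that both hypotheses hold strictly.

Let $\xi=(\xi',\xi'')$ be uniform on the sphere of radius $\sqrt{2d}$ in $\mathbb R^d\times\mathbb R^d$, so that its covariance is the identity. Put $f_\xi=\sum\xi_i'f_i$ and $e_\xi=\sum\xi_i''e_i$. The expression in (4.2) equals $E\|\mathsf Af_\xi-Ly_\xi\|^2$, where $y_\xi=\mathsf Kf_\xi+e_\xi$.

Write $y_\xi(t)=(\mathbf y(t),\xi)$ and $\mathsf Af_\xi(t)=(\mathbf z(t),\xi)$. Let $P_t$ be the orthogonal projection of $\mathbb R^{2d}$ onto $\{\int_0^t\psi\,\mathbf y:\psi\in L^2(0,t)\}$. The record $y_\xi|_{(0,t)}$ and the vector $P_t\xi$ are bounded linear functions of each other. The projections $P_t$ increase with $t$, so they are constant on the interior of each interval of a finite partition of $(0,T)$. Put
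$$\rho_0=\int_0^T|(I-P_t)\mathbf z(t)|^2dt .$$

Consider the output which is zero on the first $\varepsilon$ units of each interval and equals $(\mathbf z(t),P_t\xi)$ on the rest. It has the form $Ly_\xi$ with $L\in\mathcal C_T$. Letting $\varepsilon\to0$, we see that the infimum in (4.2) is at most $\rho_0$.

On the other hand, on each interval the output of any causal Borel map applied to $y_\xi$ is unchanged by the reflection $\xi\mapsto(2P_t-I)\xi$. This reflection preserves the law of $\xi$. By the parallelogram identity, every such map estimates $\mathsf Af_\xi$ with mean-squared error at least $\rho_0$.

It remains to show that $\rho_0\le\rho$. Take independent copies $\xi_1,\dots,\xi_J$ of $\xi$, and let $B$ bound both $\|f_\xi\|^2$ and $\|e_\xi\|^2$. Let $\chi_j$ be the indicator of the event
$$\sum_{i<j}\|f_{\xi_i}\|^2\le J-B,\qquad\sum_{i<j}\|e_{\xi_i}\|^2\le J\gamma^2-B .$$
On the block $((j-1)T,jT)$, let $f$ and $e$ be the shifts of $\chi_jf_{\xi_j}/\sqrt J$ and $\chi_je_{\xi_j}/\sqrt J$. Let both vanish after $JT$. Then $\|f\|\le1$ and $\|e\|\le\gamma$ surely, and $(f,e)$ has the same law as $(f,-e)$. For each realisation, the noise equal to $\pm e$ with equal probabilities belongs to $G_1$. Therefore
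$$E\|\mathsf Af-\mathcal M(\mathsf Kf+e)\|^2\le\rho .$$

Condition on $\xi_1,\dots,\xi_{j-1}$. This fixes $\chi_j$, the record before block $j$, and the contributions of earlier inputs to $\mathsf Kf$ and $\mathsf Af$ on that block. By the reflection argument, the conditional mean-squared error on block $j$ is at least $\chi_j\rho_0/J$. Since $\chi_j\ge\chi_J$, we obtain $\rho\ge\rho_0E\chi_J$. The law of large numbers gives $E\chi_J\to1$, which proves (4.2).

*Step 2.* We claim that some $L\in\mathcal C_T$ satisfies
$$\|\mathsf A-L\mathsf K\|^2+\gamma^2\|L\|^2\le\rho .$$
In the weak operator topology, the affine set $\{(\mathsf A-L\mathsf K,L):L\in\mathcal C_T\}$ is closed. The set $\mathcal B=\{(L_0,L):\|L_0\|^2+\gamma^2\|L\|^2\le\rho\}$ is compact and convex. If the two sets were disjoint, a continuous linear functional would separate them strictly.

By the singular value decomposition, every such functional has the form
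$$\mathcal F(L_0,L)=\sum p_i(L_0u_i,u_i')+\sum p_i'(Lw_i,w_i'),$$
with finite orthonormal systems and $p_i,p_i'\ge0$. Put $p=\sum p_i$, $p'=\sum p_i'$ and $\kappa^2=p^2+p'^2/\gamma^2$. The maximum of $\mathcal F$ on $\mathcal B$ is $\kappa\sqrt\rho$.

Take $f_i=\sqrt{p_i/p}\,u_i$ and $e_i=\gamma\sqrt{p_i'/p'}\,w_i$, with $0/0=0$. The Cauchy–Schwarz inequality gives
$$\mathcal F(L_0,L)\le\kappa\Big(\sum\|L_0f_i\|^2+\sum\|Le_i\|^2\Big)^{1/2}.$$
By (4.2), the infimum of $\mathcal F$ on the affine set is at most $\kappa\sqrt\rho$. Hence there is no strict separation, and the claim follows.

*Step 3.* Shift the interval to $(-T/2,T/2)$, extend $L$ and $L_0=\mathsf A-L\mathsf K$ by zero to $L^2(\mathbb R)$, and take a weak cluster point as $T\to\infty$. We obtain causal operators with $\|L_0\|^2+\gamma^2\|L\|^2\le\rho$ and
$$V(D)\varphi=L\,C(D)\varphi+L_0N(D)\varphi\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R).$$
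The set of all such pairs is convex, compact in the weak operator topology, and invariant under conjugation by shifts. By the Markov–Kakutani theorem it contains a pair which commutes with shifts. By (H1), this pair gives an element of $\mathcal S$ with $\|W\|_\infty^2+\gamma^2\|U\|_\infty^2\le\rho$. ∎

### 4.2. The two-disc problem

For $a,b>0$ define
$$\mu(a,b)=\min_{(U,W)\in\mathcal S}\max\Big(\frac{\|W\|_\infty}a,\frac{\|U\|_\infty}b\Big),\qquad\mu_0(a,b)=\sup_{s=i\omega}\frac{|V|}{a|N|+b|C|}.$$
By (3.1) we have $\mu\ge\mu_0>0$; this is the pointwise bound. By Theorem 4.1,
$$\hat\sigma^2=\inf_{a,b>0}(a^2+\gamma^2b^2)\,\mu(a,b)^2 .$$
A minimiser in (4.1) with nonzero components solves the problem defining $\mu(a,b)$ for $a=\|W\|_\infty$, $b=\|U\|_\infty$.

Replacing $N,C,V,U,W$ by $aN,\ bC,\ V/\mu,\ U/(\mu b),\ W/(\mu a)$, we may assume that $a=b=\mu=1$. We then call the problem *normalised*. The condition $\mu>\mu_0$ becomes $\mu_0<1$.

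#### 4.2.1. Switching frequencies

**Theorem 4.2.** *Let the problem be normalised, with $\mu_0<1$. Then exactly one pair $(U,W)\in\mathcal S$ satisfies $\|U\|_\infty,\|W\|_\infty\le1$, and it is real. Put*
$$F=\tilde CW+\tilde NU-\tilde VUW .$$
*There is $g\in(1+s)^nH^1$ such that $q=gF$ is a nonzero even real polynomial of degree at most $2n-2$, and the following hold.*

1. *The set $\Omega=\{\omega:q(i\omega)<0\}$ is bounded. Almost everywhere, $|U|<|W|=1$ on $\Omega$ and $|W|<|U|=1$ off $\Omega$.*
2. *At every point of $\overline{\mathbb C}_+$ where $q\ne0$, the functions $U,W,g$ are analytic and $F\ne0$.*

We call the points $\omega>0$ where $q(i\omega)$ changes sign the *switching frequencies*. There are at most $n-1$ of them.

*Proof.* *Duality.* Restricting $Q$ in (3.2) to $\mathcal A$ does not change the infimum. Indeed, let the subscript $r$ denote the dilation $z\mapsto rz$ in the disc variable. Then $U_0+N_1Q_r-U_r\to0$ uniformly as $r\uparrow1$, and the same holds for $W$.

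Thus $(U_0,W_0)$ is at distance $1$ from $\{(N_1Q,-C_1Q):Q\in\mathcal A\}$ in the maximum norm. By the Hahn–Banach theorem and (H2), there are measures $\nu_1,\nu_2$ and a function $g_1\in H^1$ with
$$\|\nu_1\|+\|\nu_2\|=1=\int U_0\,d\nu_1+\int W_0\,d\nu_2,\qquad N_1\nu_1-C_1\nu_2=g_1\,d\omega. \tag{4.3}$$

Suppose that two measures satisfy $N_1\nu_1'=C_1\nu_2'$. Then $\nu_1'=C_1\nu$ and $\nu_2'=N_1\nu$ for $\nu=X_1\nu_1'+X_2\nu_2'$. Hence
$$\Big|\int U_0\,d\nu_1'+\int W_0\,d\nu_2'\Big|=\Big|\int V_1\,d\nu\Big|\le\mu_0\big(\|\nu_1'\|+\|\nu_2'\|\big). \tag{4.4}$$
This applies to the singular parts of $\nu_1,\nu_2$.

Let $h_1,h_2$ be the densities of the absolutely continuous parts. For any optimal pair, (3.2) and (H2) give
$$\int(U_0h_1+W_0h_2)=\int(Uh_1+Wh_2),$$
and the right side has modulus at most $\int(|h_1|+|h_2|)$. Since $\mu_0<1$, (4.3) forces the singular parts to vanish. It also forces $Uh_1=|h_1|$ and $Wh_2=|h_2|$ a.e. This determines $U$ or $W$ on a set of positive measure. The optimal pair is therefore unique, and consequently real.

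Put $\lambda_i=|h_i|$ and $g=(1+s)^ng_1$. Then, a.e. on the axis,
$$g=\lambda_1N\bar U-\lambda_2C\bar W,\qquad\lambda_1(1-|U|)=\lambda_2(1-|W|)=0. \tag{4.5}$$
Averaging $h_i(\omega)$ with $\overline{h_i(-\omega)}$ preserves (4.3), so we may take the $\lambda_i$ even. Also $g\not\equiv0$, since otherwise (4.4) applied to $\nu_1,\nu_2$ would give $1\le\mu_0$.

*The first integral.* At a point of the axis where $|U|=1$, (3.1) gives
$$N\bar UF=|N|^2-NW\,\overline{(V-CU)}=|N|^2(1-|W|^2).$$
Similarly, $C\bar WF=|C|^2(1-|U|^2)$ where $|W|=1$. Multiplying (4.5) by $F$, we obtain
$$q=gF=\lambda_1|N|^2(1-|W|^2)-\lambda_2|C|^2(1-|U|^2). \tag{4.6}$$
Thus $q$ is real-valued and even on the axis.

Since $F\in(1+s)^nH^\infty$, the function $q/(1+s)^{2n-2}$ lies in $H^1$ of the disc. Its product with $z^{1-n}$ equals $q/(1-s^2)^{n-1}$, which is real-valued on the circle. The Fourier coefficients of this product vanish below index $1-n$, and hence also above $n-1$. It follows that $q$ is a polynomial in $s$ of degree at most $2n-2$. It is even and has real coefficients.

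For large $|\omega|$ we have $|W|=|V-CU|/|N|<1$, so $\lambda_2=0$. As $g\ne0$ a.e., we get $\lambda_1>0$ and $q>0$ a.e. there. Hence $q\not\equiv0$ and $\Omega$ is bounded.

Where $q>0$, (4.6) gives $\lambda_1>0$ and $|W|<1$. Then (4.5) gives $|U|=1$ and $\lambda_2=0$. The case $q<0$ is symmetric. This proves assertion 1.

*Continuation.* On an interval where $q>0$ we have $\tilde Ng=\lambda_1|N|^2\bar U$. Hence $\tilde NgU$ is real-valued there, and $\tilde NgU^2=\overline{\tilde Ng}$. By (H3), the functions $g$ and $U$ continue meromorphically across the interval, and so does $W=(V-CU)/N$. They have no poles on it, because $U,W$ are bounded and $g$ is locally integrable. Where $q<0$, use $\tilde Cg$ and $W$ instead. Finally, $gF=q$ shows that $F\ne0$ wherever $q\ne0$. ∎

**Remark 4.3.** Every $(U_*,W_*)\in\mathcal S$ satisfies $\int(\lambda_1\bar UU_*+\lambda_2\bar WW_*)=1=\int(\lambda_1+\lambda_2)$. By the Cauchy–Schwarz inequality, $(U,W)$ minimises $\int(\lambda_1|U_*|^2+\lambda_2|W_*|^2)$ over $\mathcal S$. So $U$ is the Wiener filter for the noise spectrum $\lambda_1$ and the input spectrum $\lambda_2$. These least favourable spectra *do not overlap*: the input occupies $\Omega$, and the noise occupies its complement.

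The next corollary requires neither normalisation nor the condition $\mu>\mu_0$. Let $\mathcal E_n$ consist of the bounded symmetric finite unions of intervals with at most $n-1$ positive endpoints, including the empty set. For $\Omega\in\mathcal E_n$, let $O_\Omega$ be the outer function with modulus $|C|/a$ on $\Omega$ and $|N|/b$ off $\Omega$. Define the bounded symbol
$$\phi_\Omega=-W_0O_\Omega/C\ \text{ on }\Omega,\qquad\phi_\Omega=U_0O_\Omega/N\ \text{ off }\Omega .$$

**Corollary 4.4.** *For all $a,b>0$,*
$$\mu(a,b)=\max\Big\{\mu_0(a,b),\ \sup_{\Omega\in\mathcal E_n}\|\Gamma_{\phi_\Omega}\|\Big\}.$$
*If $\mu>\mu_0$, the supremum is attained at the set $\Omega$ of Theorem 4.2. In that case, for the optimal $Q$ in (3.2), the function $-QO_\Omega/(1+s)^n$ is the unique best $H^\infty$ approximation of $\phi_\Omega$.*

*Proof.* For any $Q\in H^\infty$ we have $QO_\Omega/(1+s)^n\in H^\infty$. Its sum with $\phi_\Omega$ equals $-WO_\Omega/C$ on $\Omega$ and $UO_\Omega/N$ off $\Omega$. These have moduli $|W|/a$ and $|U|/b$, so $\|\Gamma_{\phi_\Omega}\|\le\mu$ by (H4).

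Now let $\mu>\mu_0$. Normalisation divides $\phi_\Omega$ by $\mu$, modulo $H^\infty$, so we may assume the problem normalised. Take $\Omega$ from Theorem 4.2. The function $h=g/O_\Omega$ has modulus $\lambda_1+\lambda_2$, so by (H4) it is a unit vector of $H^1$. By (4.5),
$$\big(\phi_\Omega+QO_\Omega/(1+s)^n\big)h=|h| .$$
Hence $\int\phi_\Omega h=1$ and $\|\Gamma_{\phi_\Omega}\|=1$. Every best approximation $P$ satisfies $(\phi_\Omega-P)h=|h|$, which gives uniqueness. ∎

#### 4.2.2. Analytic expression for the filter

Define the even polynomials
$$B_1=V\tilde V+C\tilde C-N\tilde N,\qquad B_2=V\tilde V+N\tilde N-C\tilde C,$$
$$\Delta=B_1^2-4V\tilde VC\tilde C=B_2^2-4V\tilde VN\tilde N .$$
For a meromorphic function $Z$ with $Z^2\not\equiv\Delta$, put
$$\mathcal D[Z]=\frac{2\Delta Z'-\Delta'Z}{Z^2-\Delta}=\sqrt\Delta\,\frac d{ds}\log\frac{Z-\sqrt\Delta}{Z+\sqrt\Delta}.$$
Finally, with $\Omega$ as in Theorem 4.2, let
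$$R_1=\mathcal D[B_1]+\mathcal D[B_2],\qquad\ell(s)=\frac1{2\pi}\int_\Omega\frac{d\omega}{s-i\omega}.$$
Here $R_1$ is a known rational function, and $\ell$ is a finite linear combination of logarithms.

**Theorem 4.5.** *Under the assumptions of Theorem 4.2 there is a rational function $R_0$, of degree bounded in terms of $n$ only, such that*
$$U=\frac1{2\tilde VC}\left(B_1-\sqrt\Delta\,\coth\int\frac{R_0+R_1\ell}{2\sqrt\Delta}\,ds\right). \tag{4.7}$$
*The formula holds, with a suitable primitive, on every simply connected subdomain of $\mathbb C_+$ free of zeros of $\Delta\tilde VCNq$.*

*Proof.* Put $Z=2\tilde VCU-B_1$. By (3.1), also $Z=B_2-2\tilde VNW$. Expanding and using (3.1) again gives
$$Z^2-\Delta=4\tilde VCNF .$$
Let $\Psi=\mathcal D[Z]$. It suffices to prove that $\Psi-R_1\ell$ is rational of bounded degree, since (4.7) then follows by integration.

On an interval of the axis where $q>0$, the equality $|U|=1$ reads $(Z+B_1)(\tilde Z+B_1)=B_1^2-\Delta$. This identity extends to a neighbourhood of the interval. Away from finitely many points, it is equivalent to
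$$\frac{Z-\sqrt\Delta}{Z+\sqrt\Delta}\cdot\frac{\tilde Z-\sqrt\Delta}{\tilde Z+\sqrt\Delta}\cdot\frac{B_1-\sqrt\Delta}{B_1+\sqrt\Delta}=1 .$$
Where $q<0$, the same holds with $-B_2$ in place of $B_1$. Take logarithmic derivatives and use $\mathcal D[\tilde Z](s)=-\Psi(-s)$. On the axis we get
$$\Psi(s)-\Psi(-s)=\begin{cases}-\mathcal D[B_1],&q>0,\\ \phantom{-}\mathcal D[B_2],&q<0.\end{cases}$$

The function $\ell$ jumps by $1$ across $i\Omega$ from left to right. Therefore the formulas
$$R_0=\Psi(s)-R_1\ell\quad(\operatorname{Re}s>0),\qquad R_0=\Psi(-s)-\mathcal D[B_1]-R_1\ell\quad(\operatorname{Re}s<0)$$
define one meromorphic function on the plane with the imaginary zeros of $q$ removed.

Since $1/F=g/q$, we have
$$4\tilde VCNq\,\Psi=g\,(2\Delta Z'-\Delta'Z).$$
Thus $h=V\tilde VC\tilde CN\tilde Nq\,R_0$ is holomorphic outside those zeros. By (H2) and Cauchy's estimate $|U'(s)|\le1/\operatorname{Re}s$,
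$$|h(s)|\le\mathrm{const}\cdot(1+|s|)^{M}|\operatorname{Re}s|^{-2},$$
where $M$ depends only on $n$. By Lemma 2.1, $q^2h$ is a polynomial of degree bounded in terms of $n$. ∎

## 5. Applications: stochastic differentiators

Let $N=s^n$, $C=1$ and $V=s^k$ with $0<k<n$. Thus we observe $y=\varphi+\eta$, know that $\|\varphi^{(n)}\|\le1$, and estimate $\varphi^{(k)}$. Put $\vartheta=k/n$ and $\mu_{k,n}=\mu(1,1)$.

**Corollary 5.1.** *We have $\mu_{k,n}>\mu_0(1,1)$, so that all results of Section 4.2 apply. Moreover,*
$$\hat\sigma^2=\mu_{k,n}^2\,\vartheta^{-\vartheta}(1-\vartheta)^{\vartheta-1}\,\gamma^{2-2\vartheta}.$$
*The minimiser in (4.1) is unique. The number of its switching frequencies is odd and at most $n-1$. Its transfer function $U$ is not rational.*

*Proof.* The number $\mu_0(1,1)=\max_{x>0}x^k/(1+x^n)$ is attained at some $x>0$. Suppose that it equals $\mu_{k,n}$. Evaluating $U+s^nW=s^k$ at $s=x$ shows that $|U|$ and $|W|$ attain their maxima inside $\mathbb C_+$. Then both functions are constant, which is impossible.

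For $h>0$, the map
$$(U,W)\mapsto\big(h^kU(s/h),\ h^{k-n}W(s/h)\big)$$
preserves $\mathcal S$. Neither component of a pair in $\mathcal S$ vanishes identically, so every pair is a rescaling of one with equal norms. Therefore
$$\hat\sigma^2=\mu_{k,n}^2\min_{h>0}\big(h^{2k-2n}+\gamma^2h^{2k}\big).$$
The minimum is attained only at $h^{2n}=(n-k)/(k\gamma^2)$. This gives the formula and, with Theorem 4.2, uniqueness.

Finally, $U=s^k-s^nW\to0$ as $s\to0$. Hence $q(i\omega)$ is negative for small $\omega\ne0$, while it is positive for large $\omega$. A rational $U$ with constant nonzero modulus for large $\omega$ would have that modulus on the whole axis, contradicting $U(0)=0$. ∎

### 5.1. The first derivative

Let $k=1$ and $n=2$. For $1<m<3$ define
$$\psi_m(t)=\begin{cases}\pi,&-1<t<m-2,\\ \arccos t-\pi,&m-2<t<1,\\ \operatorname{arcosh}t,&1<t<m,\end{cases}\qquad\Phi(m)=\int_{-1}^m\frac{\psi_m(t)\,dt}{\sqrt{|t^2-1|(m-t)}} .$$

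**Theorem 5.2.** *The function $\Phi$ has exactly one zero $m$ in $(1,3)$, and*
$$\hat\sigma^2=\frac\gamma{m-1}.$$
*Put $v=\sqrt{2(m-1)}$. For $|s|<1$ and $\operatorname{Re}s>0$, define*
$$x=\tfrac12(s^2+s^{-2}+v^2),\qquad\zeta=x+\sqrt{x^2-1},\qquad\beta=\frac{vs}{\zeta-s^2},$$
$$\Xi=\frac{\sqrt{(x^2-1)(x-m)}}{2\pi}\int_{-1}^m\frac{\psi_m(t)\,dt}{(x-t)\sqrt{|t^2-1|(m-t)}}. \tag{5.1}$$
*Here $x\in\mathbb C\setminus(-\infty,m]$, and the roots are positive for $x>m$. Then the filter with transfer function $U(\sqrt\gamma\,s)/(v\sqrt\gamma)$ is minimax among all real-time estimates, where $U$ is determined on $\mathbb C_+$ by*
$$W(s)=\frac{e^\Xi-\beta}{1+\beta e^\Xi},\qquad U(s)=vs-s^2W(s),\qquad U(1/s)=W(s). \tag{5.2}$$

*Proof.* In this proof we *define* $v=1/\mu_{1,2}$ and $m=1+v^2/2$. Since $\mu_{1,2}>\mu_0(1,1)=1/2$, we have $1<m<3$. Let $(U,W)$ be the normalised optimal pair, so that $U+s^2W=vs$. Corollary 5.1 and its proof give $\hat\sigma^2=2\gamma/v^2=\gamma/(m-1)$ and the stated rescaling of $U$. It remains to derive (5.1), (5.2) and the characterisation of $m$.

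*Step 1: a logarithm.* The pair $(W(1/s),U(1/s))$ is also optimal. By uniqueness, $U(s)=W(1/s)$. The single switching frequency is therefore $1$, and $q$ is a constant multiple of $1+s^2$. By Theorem 4.2, $W$ is analytic and $F\ne0$ on $\overline{\mathbb C}_+\setminus\{\pm i\}$.

From $\zeta+\zeta^{-1}=2x$ we obtain
$$vs=\beta(\zeta-s^2)=\frac{s^2-\zeta^{-1}}\beta,\qquad\beta+\frac1\beta=\frac{\zeta-\zeta^{-1}}{vs}. \tag{5.3}$$
Consequently,
$$F=vs^3(1-W^2)+(1+v^2s^2-s^4)W=\frac{vs^3}\beta\,(W+\beta)(1-\beta W).$$

The map $s\mapsto x$ takes the quarter disc $\mathcal Q=\{|s|<1,\ -\pi/2<\arg s<0\}$ conformally onto the upper half-plane. Its real side, arc and imaginary side go to $(m,\infty)$, $(m-2,m)$ and $(-\infty,m-2)$ respectively. The function
$$Y=\frac{W+\beta}{1-\beta W}$$
is continuous and nonzero on $\overline{\mathcal Q}\setminus\{-i\}$. At $s=0$ this holds because $\beta=0$ and $|W|=1$.

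On the real side $Y$ is real. At $s=1$ we have $W=v/2$ and $0<\beta<1$, so $Y>0$ on that side. Let $\Xi$ be the continuous logarithm of $Y$ which is real there. We regard $\Xi$ as a function of $x$; it is bounded near $x=\infty$. Then (5.2) holds, and we must prove (5.1).

*Step 2: boundary values.* Put $\beta_*=1/(\zeta\beta)$. By (5.3),
$$U+\beta_*=\frac{s^2}\beta(1-\beta W),\qquad1-\beta_*U=\frac{s^2}{\zeta\beta}(W+\beta),\qquad\text{so}\quad\frac{U+\beta_*}{1-\beta_*U}=\frac\zeta Y .$$
On the arc we have $\bar s=1/s$ and $\bar W=U$. On the imaginary side we have $\bar s=-s$ and $|W|=1$. There are four cases.

- For $1<x<m$, $\zeta$ is real and $\bar\beta=\beta_*$. Thus $|Y|^2=\zeta$, and $\operatorname{Re}\Xi=\frac12\operatorname{arcosh}x$.
- For $m-2<x<1$, we have $\zeta=e^{i\arccos x}$ and $\bar\beta=-1/\beta_*$. Thus $\bar Y=-Y/\zeta$. At $x=1$ we have $\beta=-i$ and $Y=-i$. Hence $\operatorname{Im}\Xi=\frac12(\arccos x-\pi)+2\pi j$ for some integer $j$.
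- For $-1<x<m-2$, we have $|\zeta|=1$ and $\bar\beta=1/\beta$. Thus $\bar Y=-Y$. At $x=-1$ we have $\beta=i$ and $Y=i$. Hence $\operatorname{Im}\Xi=\frac\pi2+2\pi j'$ for some integer $j'$.
- For $x<-1$, $\zeta$ is real and $\bar\beta=-\beta$. Thus $\operatorname{Re}\Xi=0$.

*Step 3: the switching point.* Let $x_0=m-2$ and $\theta=\arccos x_0\in(0,\pi)$. Near $s=-i$ we have $|x-x_0|\asymp|s+i|^2$ and $\operatorname{Im}x\le\mathrm{const}\cdot\operatorname{Re}s$.

The numerator and denominator of $Y$ are bounded there. They are not simultaneously small, because $(1-\beta W)+\beta(W+\beta)=1+\beta^2$, which is nonzero at $s=-i$ by (5.3). Therefore
$$e^{|\operatorname{Re}\Xi|}\asymp\frac1{|F|}\asymp\frac{|g|}{|s+i|}\le\frac{\mathrm{const}}{(\operatorname{Im}x)^2}. \tag{5.4}$$

Put $\Xi_0(x)=\frac1\pi\int_{-1}^1\frac{\operatorname{Im}\Xi(t)}{t-x}\,dt$. By Step 2, near $x_0$,
$$\Xi_0=\alpha\log(x-x_0)+O(1),\qquad\alpha=1-\frac\theta{2\pi}+2(j'-j).$$
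The difference $\Xi-\Xi_0$ is real on both sides of $x_0$, so it extends by reflection to a punctured disc. By (5.4) and Lemma 2.1, $e^{\Xi-\Xi_0}$ is meromorphic at $x_0$. It has a single-valued logarithm, so it has neither a zero nor a pole there. Hence $\Xi=\alpha\log(x-x_0)+O(1)$.

Now (5.4) gives $|g|\asymp|s+i|^{1-2|\alpha|}$ along the imaginary side. Since $g$ is locally integrable, $|\alpha|<1$. This forces $j'=j$.

*Step 4: the mixed boundary problem.* We use the classical Keldysh–Sedov device. Let $r(x)=\sqrt{(x^2-1)(x-m)}$. Its boundary values on $(m,\infty)$, $(1,m)$, $(-1,1)$ and $(-\infty,-1)$ are $|r|$, $i|r|$, $-|r|$ and $-i|r|$ respectively.

By Step 2, $\Xi/r$ is real on the real line outside $[-1,m]$. On that segment its imaginary part is $-\psi/(2|r|)$, where $\psi=\psi_m+4\pi j\mathbf 1_{(-1,1)}$. Its singularities are at worst logarithms or inverse square roots, and it is $O(|x|^{-3/2})$ at infinity. Reflection and Cauchy's formula give
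$$\frac{\Xi(x)}{r(x)}=\frac1{2\pi}\int_{-1}^m\frac{\psi(t)\,dt}{(x-t)|r(t)|},\qquad\int_{-1}^m\frac{\psi(t)}{|r(t)|}\,dt=0 .$$
The second equality follows from the decay at infinity.

Since $\operatorname{arcosh}t\le\sqrt{t^2-1}$, the interval $(1,m)$ contributes at most $2\sqrt{m-1}<3$ to the last integral. If $j\ne0$, then $\psi$ has constant sign on $(-1,1)$ and $|\psi|\ge3\pi$ there. That interval would contribute at least $3\pi^2/\sqrt{m+1}>3$ in modulus. Hence $j=0$. This proves $\Phi(m)=0$ and (5.1) on $\mathcal Q$. The other half of the half-disc follows by conjugation.

*Step 5: uniqueness of the zero.* Put $\varepsilon=m-1$ and $\tau=\operatorname{arcosh}m$. Changing variables in the three parts of $\Phi$ gives
$$\Phi=\pi\int_0^1\!\sqrt{\frac{\varepsilon}{u(2-\varepsilon u)(2+\varepsilon-\varepsilon u)}}\,du-\int_0^\theta\!\frac{(\pi-u)\,du}{\sqrt{m-\cos u}}+\int_0^1\!\frac{\tau^2u\,du}{\sqrt{2\sinh\frac{(1+u)\tau}2\,\sinh\frac{(1-u)\tau}2}} .$$
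The first integrand increases with $m$. The second integral decreases, because both its integrand and $\theta$ decrease. The third integrand increases, because $w^{-2}\sinh w$ decreases on $(0,\operatorname{arcosh}3)$, where $w\coth w<2$. So $\Phi$ is strictly increasing on $(1,3)$. ∎

### 5.2. Numerical illustration

Numerical quadrature, which plays no part in the proofs, gives $\Phi(1.71)\approx-0.053$ and $\Phi(1.72)\approx0.003$. Thus $m\approx1.7195$.

For any real pair with $U+s^2W=s$, the squared worst-case error after the best rescaling of time is $2\gamma\|U\|_\infty\|W\|_\infty$. This yields the following comparison.

| Differentiator | $U(s)$ before rescaling | $\sigma^2/\gamma$ |
|---|---|---|
| Kalman–Bucy | $s/(1+\sqrt2s+s^2)$ | $\sqrt{2+\sqrt5}\approx2.06$ |
| First order | $s/(1+s)$ | $2$ |
| Second order, $p=\sqrt{2/3}$ | $s(1+ps)/(1+2ps+s^2)$ | $3/2$ |
| Minimax | $U/v$, with $U$ from (5.2) | $1/(m-1)\approx1.39$ |

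The non-causal multiplier $i\omega/(1+\gamma\omega^2)$ achieves $\sigma^2=\gamma/2$. Working in real time therefore costs a factor of at least $2/(m-1)\approx2.78$ in the squared error, whatever algorithm is used.

## 6. Conclusion

For scalar strictly proper time-invariant models with the mixed uncertainty of [1], a linear filter is minimax among all real-time estimates. The associated two-disc problem has a polynomial first integral whenever its value exceeds the pointwise bound. This limits the number of switching frequencies, separates the least favourable input and noise spectra, and expresses the filter by a quadrature. The results apply to differentiators of every order.

The constants in (4.7) have been found explicitly only for $k=1$, $n=2$. In the other cases they are determined implicitly through the Hankel problem of Corollary 4.4. Differentiators with $n\le3$ have exactly one switching frequency, and we do not know whether this remains true for $n\ge4$. It would also be of interest to find an analogue of (4.6) for systems with several inputs and outputs.

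## References

1. S. Zhuk and O. Nakonechnii, *Minimax state estimates for abstract Neumann problems*, arXiv:1710.07448.
2. Yu. N. Subbotin and L. V. Taikov, *Best approximation of a differentiation operator in the space $L_2$*, Mat. Zametki 3 (1968).
3. V. V. Arestov and M. A. Filatova, *Best approximation of the differentiation operator in the space $L_2$ on the semiaxis*, J. Approx. Theory 187 (2014).
4. K. Yu. Krivosheev, *On optimal recovery of values of linear operators from information known with a stochastic error*, Sb. Math. 212 (2021).
5. K. Yu. Osipenko, *Optimal recovery of linear operators from information of random functions*, arXiv:2405.11363.
6. A. Levant, *Robust exact differentiation via sliding mode technique*, Automatica 34 (1998).
7. R. Seeber and H. Haimovich, *Deterministically optimal robust exact differentiators of arbitrary order*, arXiv:2609.15564.
8. K. M. Nagpal and P. P. Khargonekar, *Filtering and smoothing in an $H^\infty$ setting*, IEEE Trans. Automat. Control 36 (1991).
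9. S. D. O'Young and B. A. Francis, *Optimal performance and robust stabilization*, Automatica 22 (1986).
10. G. Zames and J. G. Owen, *Duality theory for MIMO robust disturbance rejection*, IEEE Trans. Automat. Control 38 (1993).
11. J. W. Helton and R. E. Howe, *A bang-bang theorem for optimization over spaces of analytic functions*, J. Approx. Theory 47 (1986).
12. J. W. Helton and A. E. Vityaev, *Analytic functions optimizing competing constraints*, SIAM J. Math. Anal. 28 (1997).
13. K. S. Vastola and H. V. Poor, *Robust Wiener–Kolmogorov theory*, IEEE Trans. Inform. Theory 30 (1984).
14. M. Moklyachuk, *Minimax-robust estimation problems for stationary stochastic sequences*, Stat. Optim. Inf. Comput. 3 (2015).
15. L. Baratchart, J. Leblond and J. R. Partington, *Hardy approximation to $L^\infty$ functions on subsets of the circle*, Constr. Approx. 12 (1996).
16. A. J. Macintyre and W. W. Rogosinski, *Extremum problems in the theory of analytic functions*, Acta Math. 82 (1950).
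17. M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Probl. Inf. Transm. 16 (1980).
18. J. S. Shamma and M. A. Dahleh, *Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization*, IEEE Trans. Automat. Control 36 (1991).
19. V. G. Daniele, *On the solution of two coupled Wiener–Hopf equations*, SIAM J. Appl. Math. 44 (1984).
20. Y. Fourès and I. E. Segal, *Causality and analyticity*, Trans. Amer. Math. Soc. 78 (1955).
21. J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
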